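\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}\newcommand{\cO}{\mathcal O}\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}\newcommand{\cS}{\mathcal S}\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}\newcommand{\kR}{\mathfrak R}
\newcommand{\EE}{\mathbb E}\newcommand{\VV}{\mathbb V}\newcommand{\ZZ}{\mathbb Z}
\newcommand{\sP}{\mathsf P}\newcommand{\Dcp}{D^\times}\newcommand{\ho}{p^\dagger}
\newcommand{\spn}{\operatorname{sp}}\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}\newcommand{\eps}{\varepsilon}
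\newcommand{\ALG}{\texttt{MG-PRM}}
\newcommand{\Solve}{\texttt{Solve}}\newcommand{\Pass}{\texttt{Pass}}

\title{Minimax-Optimal Exploration in Probabilistic Reward Machines\\ at Every Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider average-reward reinforcement learning in an unknown environment whose rewards are generated by an unknown probabilistic reward machine. Let $N$ be the number of observation-action pairs plus the number of relevant state-label pairs of the machine, and let $\Dcp$ be the diameter of the cross-product MDP. The regret bounds of \citet{bourel24} are linear in $\Dcp$ and grow with the support sizes of the transitions. We give a polynomial-time algorithm that needs no prior knowledge and has regret $\widetilde O(\sqrt{\Dcp NT})$ at every horizon $T$, with no additive term. We prove a lower bound that matches this rate up to logarithmic factors, in both the environment part and the machine part of $N$. The algorithm also adapts to the instance: its regret is $\widetilde O(\sqrt{(1+v)NT}+\Dcp N)$, where $v$ is at most twice the bias span and at most the square of the largest RM-restricted diameter.
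\end{abstract}

\section{Introduction}

In many tasks the reward for an action depends on what happened earlier. A courier, for instance, is paid at the destination only if the parcel was collected first. Reward machines (RMs) describe such tasks by a finite automaton that reads high-level events and emits rewards \citep{icarte22}. In a probabilistic RM the automaton moves at random \citep{dohmen22}.

A Markov decision process with a reward machine (MDPRM) is an ordinary MDP on pairs of a machine state and an observation. With $Q$ machine states, $O$ observations and $A$ actions, this cross-product has $QOA$ state-action pairs. Yet it is determined by only
\[
N=OA+\sum_{q}E_q\le OA+QE
\]
unknown distributions, where $E_q\le E$ counts the labels relevant at machine state $q$. A good learner should pay for $N$ and not for $QOA$.

\citet{bourel24} showed that an additive dependence is possible under the average-reward criterion. Their two main theorems bound the regret by $\widetilde O\big(\Dcp\sqrt{(O^2A+Q\sum_qE_q)T}\big)$ and by
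\begin{equation}\label{eq:old}
\widetilde O\Big(\Dcp\sqrt{\big(\textstyle\sum_{o,a}K_{o,a}+\sum_{q,\sigma}K_{q,\sigma}\big)T}+\Dcp Q^2O^2AE\Big),
\end{equation}
where $K_{o,a}$ and $K_{q,\sigma}$ are the support sizes of the transitions.\footnote{$\widetilde O$ hides constants and powers of $\log(2QOAT/\delta)$, where $\delta$ is the failure probability. The symbol $\lesssim$ hides universal constants only.} Their lower bound is $\Omega(\sqrt{\Dcp OAT})$. The two sides differ in the power of $\Dcp$, in the support sizes, in the role of the machine and in the additive term. This paper closes all four gaps.

\subsection{Contributions}

We present an algorithm, \ALG, whose regret is $\widetilde O(\sqrt{\Dcp NT})$ simultaneously for all $T\ge1$ (Theorem~\ref{thm:main}). It runs in polynomial time and is told neither the diameter nor the bias span. We allow unknown rewards, and labels that depend on the next observation. We also prove a lower bound of $\Omega(\min\{T,\sqrt{\Dcp(OA+QE)T}\})$ for every $T$ (Theorem~\ref{thm:lb}). The minimax regret is therefore determined, up to logarithmic factors, at every horizon.

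The upper bound follows from an instance-dependent inequality (Theorem~\ref{thm:oracle}). That inequality also gives regret $\widetilde O(\max_sD_s\sqrt{NT}+\sqrt{NT}+\Dcp N)$, where $D_s$ is the RM-restricted diameter. \citet{bourel24} asked for bounds of this kind for probabilistic machines, and for a lower bound that reflects the probabilistic machine.

The main obstacle is statistical dependence. A value function computed from an empirical model depends on the samples in that model, and a union bound over all value functions costs a factor equal to the support size. In a tabular MDP the samples of one state-action pair affect the value function through a single number, which is the basis of leave-one-out arguments. In an MDPRM the samples of $(o,a)$ are used at $Q$ different states, so they act through $Q$ numbers. Our planner avoids the problem by reading polylogarithmically many disjoint blocks of samples, each once, in a recursion over planning horizons. A second dependence arises because the sample counts depend on earlier policies. We handle it by discarding old samples at random times.

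\subsection{Related Work}

For communicating tabular MDPs with $S$ states, \citet{jaksch10} proved the lower bound $\Omega(\sqrt{DSAT})$. \citet{boone24} attained $\widetilde O(\sqrt{\spn(h^\star)SAT})$ for large $T$ with a tractable algorithm, where $\spn(h^\star)\le D$ is the bias span. \citet{zamir26} obtained variance-dependent bounds, and reduced the additive term to $\spn(h^\star)S^2A$ when the span is known and to $\spn(h^\star)^2S^3A$ otherwise. On an MDPRM these results apply with $S=QO$. The bounds of \citet{xu20}, \citet{rosenberg21} and \citet{talebi21} for average-reward factored MDPs exploit product structure, but they are linear in a diameter or span and depend on the sizes or supports of the factors.

Regret in MDPRMs was first studied by \citet{bourel23} for deterministic machines. The closest work to ours is its extension to probabilistic machines \citep{bourel24}. For episodes of length $H$ and a known machine, \citet{lin24} proved regret $\widetilde O(\sqrt{HOAT}+H^2O^2A^{3/2}+H\sqrt T)$.

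We use several known ideas. Discarding old samples and taking a union bound over ``profiles'' of sample counts is due to \citet{zhang23}, who removed the additive term in time-inhomogeneous episodic MDPs. They order the samples by the stages of an episode; we order them by the time at which they are discarded. Reducing a discounted problem to problems with a shorter horizon appears in the proximal reward method of \citet{jin25}. Keeping a one-sided solution and correcting its residual with fresh samples goes back to \citet{sidford18}, and our recursion has the shape of a multigrid W-cycle \citep{hackbusch85}. Lemma~\ref{lem:var} is a form of the total variance argument of \citet{azar13}. Kullback--Leibler confidence sets for MDPs were used by \citet{filippi10}. For the leave-one-out method mentioned above, see \citet{agarwal20}, \citet{li20} and \citet{zurek26}.

\subsection{Organization}

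Section~\ref{sec:model} defines the problem and Section~\ref{sec:alg} the algorithm. Sections~\ref{sec:ub} and~\ref{sec:lb} state the upper and lower bounds, and Section~\ref{sec:end} concludes. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:model}

We write $\|f\|$ for the supremum norm, $\spn(f)=\max f-\min f$, and $y^\pm=\max\{\pm y,0\}$. A kernel $p$ assigns a next-state distribution $p_x$ to each state-action pair $x$. The mean and variance of $f$ under $p_x$ are $p_xf$ and $\VV_pf(x)$. Inequalities between functions are pointwise.

\subsection{MDPs with Probabilistic Reward Machines}

An MDPRM has finite sets $\cO$, $\cA$, $\cQ$ of observations, actions and machine states, and a labeling function $L$ on $\cO\times\cA\times\cO$ with image $\Sigma$. At step $t$ the agent sees $s_t=(q_t,o_t)$ and chooses $a_t$. The environment draws $o_{t+1}\sim P(\cdot|o_t,a_t)$, which gives the label $\sigma_t=L(o_t,a_t,o_{t+1})$. The machine then independently draws $q_{t+1}\sim\tau(\cdot|q_t,\sigma_t)$ and a reward $r_t\sim\nu(q_t,\sigma_t)$ in $[0,1]$.

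Each $q$ has a set $\cE_q\subseteq\Sigma$ of $E_q$ relevant labels. The agent knows these sets, the function $L$, and what the machine does on irrelevant labels (typically nothing). It does not know $P$, nor $\tau(\cdot|q,\sigma)$ and $\nu(q,\sigma)$ for $\sigma\in\cE_q$. The setting of \citet{bourel24} is the case in which $L$ ignores $o_{t+1}$. A fully known machine is covered by taking every $\cE_q$ empty, so that $N=OA$.

The cross-product MDP has states $\cS=\cQ\times\cO$, kernel
\[
P^\times(q',o'\,|\,q,o,a)=P(o'|o,a)\,\tau\big(q'|q,L(o,a,o')\big),
\]
and mean reward $\bar r(s,a)=\EE[r_t\,|\,s_t=s,a_t=a]$.

\subsection{Regret Minimization}

Let $d(s,s')$ be the least expected time needed to reach $s'$ from $s$, and let $\Dcp=\max_{s,s'}d(s,s')$. As in \citet{bourel24}, we assume that the cross-product is communicating. We also assume $QO\ge2$, so $1\le\Dcp<\infty$. The optimal gain $g^\star$ is then constant, and there is a bias function $h^\star$ with
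\begin{equation}\label{eq:opt}
g^\star+h^\star(s)=\max_a\big\{\bar r(s,a)+P^\times_{s,a}h^\star\big\}\qquad\text{for all }s\in\cS
\end{equation}
\citep{puterman94}. The regret is $\kR(T)=Tg^\star-\sum_{t\le T}r_t$.

\section{A Learning Algorithm for MDPRMs}\label{sec:alg}

We describe \ALG\ for a horizon $T\ge4$ and a confidence level $\delta$. The \emph{anytime version} runs it successively with horizon $2^m$ and confidence level $\delta/2^m$, for $m=2,3,\dots$

\subsection{The Split MDP}

We split each step into two \emph{moves}, so that each move draws from one distribution. The state space $\cZ$ consists of \emph{decision states} $(q,o,\xi)$ with $\xi\in\{0,1\}$, and \emph{intermediate states} $(q,\sigma,o')\in\cQ\times\Sigma\times\cO$.
\begin{itemize}
\item At $(q,o,\xi)$, action $a$ pays $\xi$. The outcome $o'\sim P(\cdot|o,a)$ leads to $(q,L(o,a,o'),o')$.
\item At $(q,\sigma,o')$, a single dummy action pays $0$. The outcome is $(q',\xi')$, where $q'\sim\tau(\cdot|q,\sigma)$ and $\xi'$ is a coin tossed by the agent with mean equal to the observed reward. It leads to $(q',o',\xi')$.
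\end{itemize}
The first decision state has $\xi=0$. Let $\cX$ be the set of state-action pairs $x=(z,a)$ of this MDP, $X=|\cX|$, $\rho(x)$ its known reward, and $\sP$ its kernel. The distribution of the outcome at $x$ is called the \emph{row} $i(x)$. Rows are indexed by pairs $(o,a)$ and $(q,\sigma)$, and $N\le X$ of them are unknown. Set
\[
\ell=\big\lceil\log_2(256X^2T^7/\delta)\big\rceil,\qquad J=\lceil\log_{5/4}\log_2T\rceil,\qquad B=3\cdot2^J,\qquad\Lambda=NB\ell^3 .
\]
Note that $B\le6(\log_2T)^{3.11}\le T^3$.

\subsection{Confidence Sets}

Each unknown row $i$ has a \emph{list} of $n_i$ past outcomes, used for planning, and a \emph{buffer} that collects new outcomes. To \emph{renew} the row is to discard its list and move the contents of the buffer into it. Let $n_i^+=\max\{1,n_i\}$. Put $\beta_x=200B\ell/n^+_{i(x)}$ if $i(x)$ is unknown, and $\beta_x=0$ otherwise. The Bernstein width of $f$ under $p$ is
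\[
e_pf(x)=\sqrt{\beta_x\VV_pf(x)}+\beta_x\spn(f).
\]
Any choice of one sub-list per unknown row defines a kernel, in which that row is replaced by the empirical distribution of the sub-list (uniform if it is empty). Let $\bar p$ be the kernel of the full lists.

The set $\cP_x$ consists of the distributions $p$, on the states to which the outcomes at $x$ lead, with $\KL(\bar p_x\|p)\le\beta_x$. If the list is empty, the constraint is dropped. The radius has no dimension factor, so $\cP_x$ need not contain $\sP_x$. We use these sets only to compute one number. Let $\widetilde V:\cZ\to[0,T]$ solve
\begin{equation}\label{eq:evi}
\widetilde V(z)=\max_a\max_{p\in\cP_{z,a}}\big\{\rho(z,a)+(1-1/T)\,p\widetilde V\big\}.
\end{equation}
The \emph{target gain} is any $g\in\{0,1/T,\dots,1\}$ with $\max\widetilde V\le gT\le\max\widetilde V+2$.

\subsection{From Confidence Sets to a Policy: \ALG}

The planner looks for a policy whose cumulative cost $g-\rho$ stays bounded. It works at levels $j=0,\dots,J$, with parameters
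\[
R_j=2^{(5/4)^j},\qquad\eps_j=(1600R_j)^{-2},\qquad\zeta^j_x=\min\big\{1,(\beta_x+\Lambda/T)/\eps_j^2\big\}.
\]
At level $j$, the process stops after a move $x$ with probability $\zeta^j_x$. We call $x$ \emph{active} if $\zeta_x^j<1$. Since $\eps_j^2/\eps_{j+1}^2=R_j$ and $R_J\ge T$,
\begin{equation}\label{eq:levels}
1/T\le\zeta^j\le\zeta^{j+1}\le R_j\zeta^j,\qquad\zeta^J\equiv1,\qquad\beta_x\le\eps_j^2\zeta^j_x\ \text{ at active pairs}.
\end{equation}
For $x=(z,a)$ define
\[
\cL^j_pf(x)=f(z)-(1-\zeta^j_x)\,p_xf,\qquad e^j_pf(x)=e_pf(x)\,\mathbb I\{\zeta^j_x<1\}.
\]
The operator $\cL^j_p$ is linear and maps the constant $1$ to $\zeta^j$. For a cost $c:\cX\to\mathbb R$, let $V^j_p(c)$ be the least expected cost until stopping. It is the unique solution $V$ of $\min_a(c-\cL^j_pV)(z,a)=0$.

Before planning, every list is shuffled uniformly and independently, and cut into $B$ blocks of $\lfloor n_i/B\rfloor$ entries and a remainder. To \emph{open} the next block is to form the kernel of that block of all lists. The planner, Algorithm~\ref{alg:plan}, opens $3(2^J-1)<B$ blocks. It never reads block $B$, the \emph{hold-out}, whose kernel is denoted by $\ho$.

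\begin{algorithm}[ht]
\caption{The planner}\label{alg:plan}
\small
\begin{algorithmic}
\STATE $\Solve_j(c,b)$:
\STATE\quad If $j=J$, return $f(z)=\min_ac(z,a)$ and a minimizing policy.
\STATE\quad $(f_1,\pi_1)=\Pass_j(c,b)$.
\STATE\quad Open the next block $\hat p$ and set $c_1=\big(c-\cL^j_{\hat p}f_1-e^j_{\hat p}f_1\big)^+$.
\STATE\quad $(f_2,\pi_2)=\Pass_j(c_1,\sqrt{\eps_j}\,b)$. Return $(f_1+f_2,\pi_2)$.
\STATE $\Pass_j(c,b)$:
\STATE\quad Open the next block $\hat p$ and let $U(x)$ be $\hat p_xV^j_{\hat p}(c)$ clipped to $[-b,b]$.
\STATE\quad $(f',\pi)=\Solve_{j+1}\big(c+(\zeta^{j+1}-\zeta^j)U,\,2b\big)$. Return $\big(f'-800(R_j-1)\eps_jb,\,\pi\big)$.
\end{algorithmic}
\end{algorithm}

The argument $b$ is a bound on the optimal cost. One block estimates that cost with relative error $O(\eps_j)$, but we have no guarantee for the greedy policy of that block. So $\Pass_j$ uses the estimate only as a terminal cost in a problem whose horizon is $R_j$ times shorter. This inflates the relative error to $\sqrt{\eps_j}$. A second pass, on the residual cost, brings it back to $O(\eps_j)$. As $R_j$ grows doubly exponentially, $O(\log\log T)$ levels suffice.

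\begin{algorithm}[ht]
\caption{\ALG}\label{alg:main}
\small
\begin{algorithmic}
\FOR{phases $H=1,2,4,\dots$}
\STATE Empty all lists and buffers.
\FOR{episodes $k=1,2,\dots$}
\STATE Compute the target gain $g_k$. Shuffle the lists and set $(f_k,\pi_k)=\Solve_0(g_k-\rho,\,256H)$.
\REPEAT
\STATE Make the move $x=(z,\pi_k(z))$ from the current state $z$, at cost $g_k-\rho(x)$.
\STATE If $i=i(x)$ is unknown, add the outcome to its buffer, then renew $i$ with probability $1/(16n_i^+)$.
\STATE If the total cost of the phase exceeds $C_0H\Lambda$, start the next phase.
\UNTIL{a row is renewed}
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is the full method; $C_0\ge1$ is the universal constant of Lemma~\ref{lem:phase}. An episode needs $O(T\log T)$ sweeps of value iteration for \eqref{eq:evi}, whose inner problem reduces to a one-dimensional search \citep{filippi10}, and fewer than $B$ linear programs for the values $V^j_{\hat p}$. The running time is therefore polynomial in $Q$, $O$, $A$ and $T$.

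\section{Theoretical Regret Guarantees}\label{sec:ub}

\subsection{RM-Restricted Diameter and Variance-Adjusted Gain}

For $s=(q,o)$, let $\cB_s$ be the set of $q'$ such that $\tau(q'|q,L(o,a,o'))>0$ for some $a$ and $o'$. The \emph{RM-restricted diameter} of \citet{bourel23,bourel24} is $D_s=\max\{d(s_1,s_2):s_1,s_2\in\cB_s\times\cO\}$. They give examples in which every $D_s$ is of order $\Dcp/Q$. Our analysis uses a finer quantity.

\begin{definition}[Variance-adjusted gain]\label{def:gH}
For $H\ge1$, let $g^\star_H$ be the least $g$ for which some $h:\cS\to[0,H]$ satisfies
\[
\bar r(s,a)+P^\times_{s,a}h+\tfrac1H\VV_{P^\times}h(s,a)\le g+h(s)\qquad\text{for all }(s,a).
\]
\end{definition}

\begin{lemma}\label{lem:gH}
The map $H\mapsto g_H^\star$ is nonincreasing with values in $[g^\star,1]$. For $H\ge2\Dcp$ we have $g^\star_H\le g^\star+v/H$, where
\[
v:=\min\Big\{2\spn(h^\star),\ \max_{s,a}\VV_{P^\times}h^\star(s,a)\Big\}\le\min\Big\{2\Dcp,\ \tfrac14\max_sD_s^2\Big\}.
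\]
\end{lemma}

\subsection{Regret Bounds}

The following results concern the anytime version of \ALG, for any $\delta\in(0,1)$ and any initial state. Write $\iota=\log(2QOAT/\delta)$.

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, for all $T\ge1$,
\[
\kR(T)\lesssim\iota^4\sqrt{\Dcp\Big(OA+\sum_{q\in\cQ}E_q\Big)T}.
\]
\end{theorem}

\begin{theorem}\label{thm:oracle}
With probability at least $1-\delta$, for all $T\ge1$,
\[
\kR(T)\lesssim\iota^4\sqrt{NT}+\inf_{H\ge\Dcp}\Big\{\iota^8NH+T\,(g^\star_H-g^\star)\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:local}
On the same event, $\kR(T)\lesssim\iota^4\sqrt{(1+v)NT}+\iota^8\Dcp N$ for all $T\ge1$.
\end{corollary}

\subsection{Discussion}

Up to logarithmic factors, Theorem~\ref{thm:main} improves the leading term of \eqref{eq:old} by a factor $\sqrt{\Dcp\bar K}$, where $\bar K$ is the average support size of the $N$ unknown transitions, and it removes the additive term. It improves on the rate $\sqrt{\Dcp QOAT}$ of a minimax tabular algorithm by a factor $\sqrt{QOA/N}$. The bound is nontrivial once $T$ exceeds $\Dcp N$ by a polylogarithmic factor. This threshold can be far below $QO$, so the agent can be near-optimal before it has visited most product states. For a known machine the regret is $\widetilde O(\sqrt{\Dcp OAT})$, and $Q$ enters only through $\Dcp$ and logarithms.

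There are two limitations. Our constants and logarithmic factors are large, so the improvement concerns rates and not practical performance. Also, for deterministic machines \citet{bourel24} weight each observation by its own restricted diameter, whereas Corollary~\ref{cor:local} uses the largest one. Their bound can be smaller when these diameters are very uneven, although it contains a term $\Dcp\sqrt T$ that ours does not.

\section{Regret Lower Bound}\label{sec:lb}

Both parts of $N$ are necessary, already in the model of \citet{bourel24}.

\begin{theorem}\label{thm:lb}
Let $O\ge8$, $A\ge5$, $Q\ge2$, $4\le E\le OA$, $D\ge2\lceil\log_2\max\{O,Q\}\rceil$ and $T\ge1$. For every algorithm there is an MDPRM with at most $O$ observations, $A$ actions, at most $Q$ machine states, at most $E$ labels and $\Dcp\le D$, and an initial state, such that
\[
\EE[\kR(T)]\ge\tfrac1{1250}\min\Big\{T,\sqrt{D(OA+QE)T}\Big\}.
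\]
Its labels depend on $(o,a)$ only, and its reward function may be given to the learner.
\end{theorem}

The condition $E\le OA$ is no restriction for such labels. The construction follows \citet{jaksch10} in hiding one slightly better transition into a slowly changing good state. We hide it either in the environment or in the machine.

\section{Conclusion}\label{sec:end}

Up to logarithmic factors, the minimax regret of communicating MDPRMs is $\min\{T,\sqrt{\Dcp(OA+QE)T}\}$ at every horizon, and it is attained in polynomial time without prior knowledge. We leave open the exact logarithmic factors, and the case in which the state of the machine is hidden.

\appendix

\section{Proof of Lemma~\ref{lem:gH} and Properties of the Split MDP}

\begin{proof}[Proof of Lemma~\ref{lem:gH}]
The pair $g=1$, $h=0$ is feasible in Definition~\ref{def:gH}, and the feasible set grows with $H$. Every feasible pair has $\bar r+P^\times h\le g+h$, which implies $g\ge g^\star$.

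By \eqref{eq:opt}, $P^\times_{s,a}h^\star-h^\star(s)\le1$ for all $(s,a)$. Summing along a fastest route gives $h^\star(s_2)-h^\star(s_1)\le d(s_1,s_2)$. Hence $\spn(h^\star)\le\Dcp$. Since $P^\times_{s,a}$ is supported on $\cB_s\times\cO$, we also get $\VV_{P^\times}h^\star(s,a)\le D_s^2/4$.

Normalize $\min h^\star=0$. Taking $h=h^\star$ shows $g_H^\star\le g^\star+\max\VV_{P^\times}h^\star/H$. Next take $h=F(h^\star)$ with $F(y)=y-y^2/H$. On the range of $h^\star$, the function $F$ is concave and $0\le1-2\spn(h^\star)/H\le F'\le1$. So $\VV_{P^\times}h\le\VV_{P^\times}h^\star$, and
\[
P^\times_{s,a}h+\tfrac1H\VV_{P^\times}h(s,a)\le F(P^\times_{s,a}h^\star)\le h(s)+F'(h^\star(s))\big(g^\star-\bar r(s,a)\big).
\]
The right side is at most $h(s)+g^\star-\bar r(s,a)+2\spn(h^\star)/H$.
\end{proof}

\begin{lemma}\label{lem:split}
There are deterministic functions on $\cZ$ with the following properties, where $x=(z,a)$.
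\begin{enumerate}
\item[(a)] A function $h^\circ$ such that each $z$ has an action with $\rho(x)+\sP_xh^\circ=g^\star/2+h^\circ(z)$.
\item[(b)] For each $s\in\cS$, a function $\theta_s$ with values in $[0,3\Dcp]$ such that each $z\notin\{(s,0),(s,1)\}$ has an action with $\theta_s(z)=1+\sP_x\theta_s$.
\item[(c)] For each $H\ge1$, a function $\varphi_H$ with $\spn(\varphi_H)\le4H$ such that, for all $x$,
\[
\varphi_H(z)-\sP_x\varphi_H+\tfrac1{4H}\VV_\sP\varphi_H(x)\le\bar g-\rho(x),\qquad\bar g:=\tfrac12g_H^\star+\tfrac1{8H}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We define each function first on decision states and then on intermediate states $z$, whose only pair we also call $z$.

(a) Put $h^\circ(s,\xi)=\xi+h^\star(s)$ and $h^\circ(z)=\sP_zh^\circ-g^\star/2$, and use \eqref{eq:opt}.

(b) Put $\theta_s(s',\xi)=2d(s',s)$ and $\theta_s(z)=1+\sP_z\theta_s$. Use $d(s',s)=1+\min_aP^\times_{s',a}d(\cdot,s)$ for $s'\ne s$.

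(c) Let $h$ attain $g^\star_H$. Put $\tilde h(s,\xi)=\xi+h(s)$, $\tilde h(z)=\sP_z\tilde h+\VV_\sP\tilde h(z)/(4H)-\bar g$ and $\varphi_H=-\tilde h$. Since $\VV_\sP\tilde h(z)\le H^2$, the span is at most $5H/4+2\le4H$. The inequality is an equality at intermediate states. At $x=((s,\xi),a)$, let $z'$ be the next state, and let $G=\xi'+h(s')$ be the value of $\tilde h$ one move later. Then $\VV_\sP\tilde h(x)\le2\Var(\EE[G|z'])+\EE\Var(G|z')$. By the law of total variance and $\Var(G)\le2\VV_{P^\times}h(s,a)+1/2$,
\[
\sP_x\tilde h+\frac{\VV_\sP\tilde h(x)}{4H}\le\EE G+\frac{\Var(G)}{2H}-\bar g\le g_H^\star+h(s)+\frac1{4H}-\bar g=\bar g+h(s).
\]
Adding $\rho(x)=\xi$ to both sides gives the claim.
\end{proof}

\section{Properties of the Set of Models}\label{app:models}

From here through Lemma~\ref{lem:phase} we study one phase, with parameter $H$. We condition on the history before it, and let it run for $2T$ moves regardless of its stopping rule. Each row is then used at most $T$ times.

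We realize the randomness as follows. For each unknown row $i$ and each $m\ge1$, draw an infinite i.i.d.\ \emph{stack} $(i,m)$ of outcomes, from which the $m$-th buffer of $i$ is filled. Every nonempty list is thus a prefix of a stack. For each $(k,i,n)$, draw a uniform permutation, to be used in episode $k$ if the list of $i$ has length $n$. Stacks, permutations and the random numbers behind the renewals are all independent.

The $m$-th \emph{pool} is the kernel of the entries outside blocks $1,\dots,m-1$. The first pool is $\bar p$. The planner does not use pools; they serve only in the analysis. Two kernels $p,p'$ \emph{agree on} $f$ if
\[
|p_xf-p'_xf|\le e_pf(x)\le2e_{p'}f(x)\qquad\text{for all }x,
\]
and the same holds with $p$ and $p'$ exchanged. This implies $|\cL^j_pf-\cL^j_{p'}f|\le e^j_pf\le2e^j_{p'}f$ at every level. The condition is automatic at known rows and wherever $\beta_x\ge1$.

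\begin{lemma}\label{lem:good}
With probability at least $1-50X^2T^6e^{-\ell}$, the following hold in every episode.
\begin{enumerate}
\item[(G1)] For all $x$ and all $f\in\{h^\circ\}\cup\{-\theta_s:s\in\cS\}$, some $p\in\cP_x$ has $pf\ge\sP_xf$.
\item[(G2)] Every block and every pool agrees with $\sP$ on $\varphi_H$.
\item[(G3)] Whenever the planner opens block $m$, that block, the $m$-th pool $p$ and $\ho$ agree pairwise on $V^j_p(c)$ if the call is $\Pass_j(c,b)$, and on $f_1$ if the call is $\Solve_j(c,b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (G1), apply Lemma~\ref{lem:kl} to each pair, function, stack and prefix length. The failure probability is at most $X^2T^2(T+1)e^{-\ell}$.

If $0<\beta_x<1$, the blocks and pools of row $i=i(x)$ have at least $n_i/(2B)$ entries, so Lemma~\ref{lem:agree} applies with $\beta=\beta_x$. For a fixed stack, length and episode, each block and each pool is an i.i.d.\ sample from the row. So (G2) fails with probability at most $X\cdot2T^3\cdot2B\cdot8e^{-\ell}$.

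For (G3), condition on the history before the shuffle and on blocks $1,\dots,m-1$. This fixes the $m$-th pool and the function in question. Block $m$ and the hold-out are then uniform samples without replacement from that pool. So (G3) fails with probability at most $2T\cdot B\cdot X\cdot8e^{-\ell}$. Finally use $B\le T^3$.
\end{proof}

\begin{lemma}\label{lem:optimism}
Under (G1), every target gain satisfies $g\ge g^\star/2$. Moreover, there are $f:\cZ\to[0,7\Dcp]$ and a policy whose pairs $x=(z,a)$ satisfy
\[
g-\rho(x)\le f(z)-\bar p_xf+2e_{\bar p}f(x)+9\Dcp/T.
\]
\end{lemma}

\begin{proof}
Let $\mu=\max\widetilde V\le T$. By \eqref{eq:evi},
\begin{equation}\label{eq:super}
\widetilde V(z)\ge\rho(x)+p\widetilde V-\mu/T\qquad\text{for all }x=(z,a)\text{ and }p\in\cP_x.
\end{equation}
Let $z$ minimize $\widetilde V-h^\circ$. Take the action of Lemma~\ref{lem:split}(a) and the $p$ that (G1) gives for $h^\circ$. Then $p\widetilde V-\widetilde V(z)\ge ph^\circ-h^\circ(z)\ge g^\star/2-\rho(x)$. Hence $g\ge\mu/T\ge g^\star/2$.

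Intermediate states pay nothing, and $\widetilde V(s,1)=\widetilde V(s,0)+1$. So $\mu=\widetilde V(s,1)$ for some $s$. Let $z\notin\{(s,0),(s,1)\}$. Take the action of Lemma~\ref{lem:split}(b) and the $p$ that (G1) gives for $-\theta_s$. By \eqref{eq:super}, $(\widetilde V+2\theta_s)(z)\ge p(\widetilde V+2\theta_s)+1$, so $z$ does not minimize $\widetilde V+2\theta_s$. The minimum is therefore at least $\mu-1$, and $f=\mu-\widetilde V$ has values in $[0,7\Dcp]$.

For the maximizers $a$ and $p$ in \eqref{eq:evi} we have $\mu/T-\rho(x)=f(z)-(1-1/T)pf$. Hence $g-\rho(x)\le f(z)-pf+9\Dcp/T$. It remains to show $|pf-\bar p_xf|\le2e_{\bar p}f(x)$, which is clear if $\beta_x\ge1$. Otherwise let $\alpha=\sqrt p-\sqrt{\bar p_x}$, so that $\sum\alpha^2\le\KL(\bar p_x\|p)\le\beta_x$. Write
\[
pf-\bar p_xf=\sum\big(2\alpha\sqrt{\bar p_x}+\alpha^2\big)(f-\bar p_xf)
\]
and apply the Cauchy--Schwarz inequality to the first term.
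\end{proof}

\section{Analysis of the Planner}\label{app:planner}

This section is deterministic. We omit the level $j$ when it is fixed, and use $\eps\le10^{-7}$ freely. Call $f$ a \emph{lower function} for $(p,c)$ if $\cL_pf\le c$ at all pairs. Call $u$ an \emph{upper function} for a policy $\pi$ if $\cL_pu\ge c$ at the pairs of $\pi$. Bellman operators are monotone contractions, so these imply $f\le V_p(c)\le u$.

\begin{definition}
A cost $c$ is \emph{$b$-regular} for $p$, with \emph{witness} $\varphi$, if $\spn(\varphi)\le b$ and
\[
\varphi(z)-p_x\varphi+\VV_p\varphi(x)/b\le c(x)+b\,\zeta_x\qquad\text{for all }x=(z,a).
\]
\end{definition}

Regularity is preserved when $b$ increases. Nonnegative costs are regular with witness $0$.

\subsection{Absorbing the Variance}

Given $f$, $b$ and $\varphi$, shift $\varphi$ so that $\max\varphi=-2b$, and define
\begin{equation}\label{eq:psi}
w=f-\varphi,\qquad\psi=22bw-2w^2+13b^2,\qquad\chi=\frac{\eps}{2b}\psi+\eps b.
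\end{equation}
These functions do not depend on the kernel.

\begin{lemma}\label{lem:var}
Let $c$ be $b$-regular for $p$ with witness $\varphi$. Then $V_p(c)\ge-3b$. Let also $\|f\|\le2b$, and put $\Delta=c-\cL_pf$ and $W=2\VV_p\varphi+2\VV_pw$. Then $\VV_pf\le W$, $\VV_p\psi\le(16b)^2W$, and
\begin{align}
W&\le\cL_p\psi+22b\,\Delta^+,&0&\le\psi\le73b^2,\label{eq:var1}\\
e^j_pf&\le\cL_p\chi+11\eps\,\Delta^+,&0&\le\chi\le40\eps b.\label{eq:var2}
\end{align}
\end{lemma}

\begin{proof}
We have $-3b\le\varphi\le-2b$ and $\cL_p\varphi(x)=\varphi(z)-p_x\varphi+\zeta_xp_x\varphi$. So regularity gives $\kappa:=c-\cL_p\varphi\ge\VV_p\varphi/b\ge0$. In particular $\varphi$ is a lower function, and $V_p(c)\ge-3b$.

Next, $0\le w\le5b$. On this range $\psi$ is an increasing, $22b$-Lipschitz function of $w$. This gives the ranges of $\psi$ and $\chi$ and the bound on $\VV_p\psi$. The bound on $\VV_pf$ follows from $f=\varphi+w$.

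Expanding the square shows that
\[
(1-\zeta_x)\,p_x\big(w-w(z)\big)^2=2w(z)\,\cL_pw(x)-\cL_p(w^2)(x)-\zeta_xw(z)^2 .
\]
The left side is at least $(1-\zeta_x)\VV_pw(x)$. Also $\cL_pw=\kappa-\Delta\le\kappa+\Delta^-$ and $2\VV_pw\le13b^2$. Therefore
\[
W\le2b\kappa+20b(\kappa+\Delta^-)-2\cL_p(w^2)+13b^2\zeta\le22b(\kappa+\Delta^-)+\cL_p(13b^2-2w^2).
\]
Since $\kappa+\Delta^-=\cL_pw+\Delta^+$, this is \eqref{eq:var1}. By \eqref{eq:levels},
$e^j_pf\le\eps\sqrt{\zeta W}+4b\eps^2\zeta\le\frac{\eps}{2b}W+\eps b\zeta$, and \eqref{eq:var2} follows.
\end{proof}

\begin{lemma}\label{lem:plug}
Let $c$ be $b$-regular for $p'$. Let $V=V_p(c)$ and $F=\max\{b,\|V\|\}$, and suppose that $p$ and $p'$ agree on $V$. Then $\|V_{p'}(c)-V\|\le80\eps F$, and $|p'_xV_{p'}(c)-p_xV|\le82\eps F$ at active pairs.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:var} to $p'$ and $f=V$, with $F$ in place of $b$. The slack $\Delta=c-\cL_{p'}V$ differs from $c-\cL_pV\ge0$ by at most $e^j_{p'}V$. Hence $\Delta^-\le e^j_{p'}V\le\cL_{p'}\chi+\Delta^+$, so $V-\chi$ is a lower function for $(p',c)$. At the pairs of a policy optimal for $(p,c)$ we have $c=\cL_pV$, so $\Delta^+\le e^j_{p'}V\le\cL_{p'}\chi+\Delta^+/2$. Thus $V+2\chi$ is an upper function, which proves the first claim. The second follows because $e_{p'}V\le\eps F+2\eps^2F\le2\eps F$ at active pairs.
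\end{proof}

\subsection{Certificates}

We attach a witness to every call of the planner. The top call has witness $\varphi_H$. The second call of $\Pass$ inside $\Solve$ has witness $0$. Every other call inherits the witness of its caller. A call at level $j$ with arguments $(c,b)$ is \emph{admissible} if $\|V^j_{\ho}(c)\|\le b$ and $c$ is $b$-regular, with this witness, for every block including the hold-out.

We also attach a function $u$, the \emph{certificate}, to every call:
\begin{equation}\label{eq:cert}
u=\begin{cases}
f&\text{for }\Solve_J,\\
u'+800(R_j-1)\eps_jb&\text{for }\Pass_j,\\
f_1+(u_2+4\chi)/(1-44\eps_j)&\text{for }\Solve_j,\ j<J.
\end{cases}
\end{equation}
Here $u'$ and $u_2$ are the certificates of the calls that return $f'$ and $f_2$, and $\chi$ is given by \eqref{eq:psi} for $f_1$, $b$ and the witness of the call. These formulas define $u$ whether or not any good event holds. For fixed $H$, \emph{the certificate depends only on $g$, the list lengths and the opened blocks}.

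\begin{lemma}\label{lem:plan}
Assume (G3), and let an admissible call return $(f,\pi)$. Then $f$ is a lower function for $(\ho,c)$, and $u$ is an upper function for $\pi$ under $(\ho,c)$. Moreover $u-f\le200\eps_jb$ for $\Solve_j$, and $u-f\le\sqrt{\eps_j}\,b$ for $\Pass_j$.
\end{lemma}

\begin{proof}
We use downward induction on $j$. The claim for $\Solve_J$ is immediate, since $\zeta^J\equiv1$. Let $j<J$, $\eps=\eps_j$ and $V^\dagger=V^j_{\ho}(c)$.

\emph{The call $\Pass_j$.} Let $p$ be the current pool. Lemma~\ref{lem:plug} with $p'=\ho$ gives $F\le b+80\eps F$. Applying the lemma also with $p'=\hat p$, we get
\begin{equation}\label{eq:U}
|U(x)-\ho_xV^\dagger|\le164\eps F\le200\eps b\qquad\text{at pairs active at level }j.
\end{equation}
Clipping does no harm here, because $\|V^\dagger\|\le b$.

Put $\eta=\zeta^{j+1}-\zeta^j$ and $c'=c+\eta U$. Then $\eta$ vanishes at inactive pairs, $0\le\eta\le(R_j-1)\zeta^j$, and
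\begin{equation}\label{eq:shift}
\cL^{j+1}_{\ho}y=\cL^j_{\ho}y+\eta\,\ho y\qquad\text{for every function }y.
\end{equation}
By \eqref{eq:shift}, $V^\dagger=V^{j+1}_{\ho}(c+\eta\,\ho V^\dagger)$. This cost differs from $c'$ by at most $200\eps b\,\zeta^{j+1}$, so $\|V^{j+1}_{\ho}(c')-V^\dagger\|\le200\eps b$. Also $c'+b\zeta^{j+1}\ge c+b\zeta^j$, since $U\ge-b$. Hence the call $\Solve_{j+1}(c',2b)$ is admissible.

By induction, $f'\le V^{j+1}_{\ho}(c')\le u'\le f'+400\eps b$. So $f'$ and $u'$ are within $600\eps b$ of $V^\dagger$. By \eqref{eq:U}, $\ho f'$ and $\ho u'$ are within $\vartheta=800\eps b$ of $U$ at active pairs. Now \eqref{eq:shift} gives
\[
\cL^j_{\ho}f'\le c+\eta\,(U-\ho f')\le c+(R_j-1)\vartheta\,\zeta^j,
\]
and likewise $\cL^j_{\ho}u'\ge c-(R_j-1)\vartheta\,\zeta^j$ at the pairs of $\pi$. So $f=f'-(R_j-1)\vartheta$ is a lower function and $u=u'+(R_j-1)\vartheta$ is an upper function. Finally, $u-f\le2R_j\vartheta=\sqrt\eps\,b$.

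\emph{The call $\Solve_j$.} By the first part, $\Delta=c-\cL_{\ho}f_1\ge0$ and $0\le V^\dagger-f_1\le\sqrt\eps\,b$. In particular $\|f_1\|\le2b$. The kernels $\hat p$ and $\ho$ agree on $f_1$. With \eqref{eq:var2}, this gives
\begin{equation}\label{eq:resid}
0\le c_1\le\Delta\le c_1+2e^j_{\hat p}f_1\le c_1+4e^j_{\ho}f_1\le c_1+4\cL_{\ho}\chi+44\eps\Delta .
\end{equation}
Hence $0\le V_{\ho}(c_1)\le V_{\ho}(\Delta)=V^\dagger-f_1\le\sqrt\eps\,b$, and the second call of $\Pass_j$ is admissible. It yields $u_2-f_2\le\eps b$ and $u_2\le2\sqrt\eps\,b$.

We have $\cL_{\ho}(f_1+f_2)\le c-\Delta+c_1\le c$. At the pairs of $\pi_2$, \eqref{eq:resid} gives $(1-44\eps)\Delta\le\cL_{\ho}(u_2+4\chi)$, which is $\cL_{\ho}u\ge c$. Finally,
\[
u-f_1-f_2=u_2-f_2+\frac{44\eps u_2+4\chi}{1-44\eps}\le200\eps b.\qedhere
\]
\end{proof}

\section{Regret Analysis of \ALG}

In this section the level is $0$, $\eps=\eps_0$, $b=256H$ and $\lambda=\eps/b$. Call $H$ \emph{adequate} if
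\[
H\ge\Dcp\qquad\text{and}\qquad g^\star_H-g^\star+1/H\le H\Lambda/T .
\]
Every number above an adequate one is adequate.

\subsection{The Top Call Is Admissible}

\begin{lemma}\label{lem:top}
Assume (G1)--(G3) and let $H$ be adequate. In every episode, the call $\Solve_0(c,b)$ with $c=g-\rho$ is admissible, and $c$ is $b$-regular for $\sP$ with witness $\varphi_H$.
\end{lemma}

\begin{proof}
Let $b_0=64H$ and $\varphi=\varphi_H$. Let $p$ be $\sP$, a block or a pool. By (G2),
\[
|p_x\varphi-\sP_x\varphi|\le\frac{\VV_\sP\varphi(x)}{8H}+6H\beta_x,\qquad\VV_p\varphi(x)\le8\VV_\sP\varphi(x)+128H^2\beta_x .
\]
Adequacy and $g\ge g^\star/2$ give $\bar g\le g+H\Lambda/T$. So, by Lemma~\ref{lem:split}(c),
\[
\varphi(z)-p_x\varphi+\VV_p\varphi(x)/b_0\le c(x)+8H(\beta_x+\Lambda/T).
\]
At active pairs the right side is at most $c(x)+b_0\zeta_x$. At inactive pairs the left side is at most $5H\le c(x)+b_0$. So $c$ is $b_0$-regular for all these kernels. In particular $V_{\bar p}(c)\ge-3b_0$.

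Take $f$ and the policy from Lemma~\ref{lem:optimism}. Apply Lemma~\ref{lem:var} to $\bar p$, $b_0$ and $f+9\Dcp$. Since $f\ge0$ and $\zeta\ge1/T$, the active pairs of that policy have $\Delta\le2e_{\bar p}f$. Inactive pairs have $\Delta\le1-9\Dcp<0$. By \eqref{eq:var2}, all pairs of the policy satisfy $\Delta^+\le2\cL_{\bar p}\chi+22\eps\Delta^+$, and so $\Delta\le3\cL_{\bar p}\chi$. Hence $V_{\bar p}(c)\le f+9\Dcp+3\chi\le b_0$.

The first block is opened by $\Pass_0(c,b)$, and the first pool is $\bar p$. By (G3) and Lemma~\ref{lem:plug}, $\|V_{\ho}(c)\|\le3b_0+80\eps b\le b$.
\end{proof}

\subsection{From the Hold-Out to the True Kernel}

Let $u_k$ be the certificate of the top call in episode $k$, clipped to $[-2b,2b]$. Under the assumptions of Lemma~\ref{lem:top}, the clipping changes nothing, by Lemma~\ref{lem:plan}. For an unknown row $i$, using the lengths and the hold-out of episode $k$, define
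\[
Y_{k,i}=\max_{x:\,i(x)=i}\Big(\lambda\lfloor n_i/B\rfloor\big[\sP_xu_k-\ho_xu_k-\lambda\VV_\sP u_k(x)\big]\Big)^+ .
\]
Let $\mathcal T$ be the set of moves that use an unknown row. For $t\in\mathcal T$, let $Y_t$ and $n_t^+$ be the current values of $Y_{k,i}$ and $n_i^+$ for that row.

\begin{lemma}\label{lem:holdout}
With probability at least $1-10X^2T^22^{-\ell}$, there are at most $N\ell$ episodes, and
\[
\sum_{t\in\mathcal T}\frac{\ell+Y_t}{n_t^+}\le128N\ell^3 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the number of episodes.} Fix a row, and continue its sequence of renewal coins indefinitely. Its successive values of $n^+$ form a Markov chain with $n^{(0)}=1$. Given $n^{(m)}=n$, the next value $G$ is geometric with parameter $1/(16n)$. Each value of $G$ has probability at most $1/(16n)$, so
\[
\EE\,G^{-1/2}\le\frac1{16n}\sum_{y=1}^{16n}y^{-1/2}\le\frac1{2\sqrt n}.
\]
Hence $\EE\,(n^{(\ell)})^{-1/2}\le2^{-\ell}$. If the row is renewed $\ell$ times, then $n^{(\ell)}\le T$, which has probability at most $\sqrt T\,2^{-\ell}$. So, except with probability $N\sqrt T\,2^{-\ell}$, there are at most $N(\ell-1)+1\le N\ell$ episodes.

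\emph{Step 2: deviations at renewal times.} A \emph{profile} of length $K$ is a deterministic sequence $(g_k,i_k,m_k)_{k\le K}$. It prescribes that episode $k$ has target gain $g_k$ and ends with a renewal of row $i_k$, whose new list has length $m_k\le T$. A profile determines which prefix of which stack forms each list in each episode. It therefore defines $Y_{1,i_1},\dots,Y_{K,i_K}$ as functions of the stacks and permutations, whether or not the actual run follows it.

Fix a profile and condition on the permutations. Let $\mathcal H_k$ be the stack entries that form the hold-out block of row $i_k$ in episode $k$. Given all other entries, $u_k$ is fixed and $\mathcal H_k$ is an i.i.d.\ sample from row $i_k$. Since $e^y\le1+y+y^2$ for $y\le1$, and $\lambda\spn(u_k)\le1$, each expression inside the positive part has exponential moment at most $1$. Thus
\[
\EE\big[e^{Y_{k,i_k}}\,\big|\,\text{all entries outside }\mathcal H_k\big]\le1+X .
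\]
The list containing $\mathcal H_k$ is discarded at the end of episode $k$. So $Y_{k',i_{k'}}$ does not depend on $\mathcal H_k$ for $k'>k$. Integrating out $\mathcal H_1,\mathcal H_2,\dots$ in this order gives $\EE\exp\big(\sum_kY_{k,i_k}\big)\le(1+X)^K$.

There are at most $((T+1)NT)^K$ profiles of length $K$. By Markov's inequality, except with probability $\sum_{K\ge1}(4X^2T^2e^{-\ell})^K\le8X^2T^2e^{-\ell}$, every profile satisfies
\begin{equation}\label{eq:profile}
\sum_{k\le K}Y_{k,i_k}\le K\ell .
\end{equation}

\emph{Step 3: from renewal times to all times.} Let $\Gamma=2N\ell^2$, and let $I_t$ indicate a renewal at move $t$. Assume the events of Steps 1 and 2. Applying \eqref{eq:profile} to the completed episodes gives $\sum_{t\in\mathcal T}I_t(\ell+Y_t)\le\Gamma$. Applying it to the first $k-1$ actual episodes followed by $(g_k,i,1)$ gives $Y_{k,i}\le k\ell$. So $\ell+Y_t\le\Gamma$ for all $t\in\mathcal T$.

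Now put $y_t=\min\{1,(\ell+Y_t)/\Gamma\}$, without assuming these events. This is determined before the coin $I_t$ is tossed, and $I_t$ has mean $1/(16n_t^+)$. Since $1-e^{-y}\ge y/2$ on $[0,1]$, the process $\exp\sum_t\big(y_t/(32n_t^+)-I_ty_t\big)$ is a supermartingale. Except with probability $e^{-\ell}$, therefore, $\sum_ty_t/(32n_t^+)\le\sum_tI_ty_t+\ell$. On all three events, $\sum_t(\ell+Y_t)/n_t^+\le32\Gamma(1+\ell)\le128N\ell^3$.
\end{proof}

\subsection{The Cost of a Phase}

\begin{lemma}\label{lem:phase}
There is a universal constant $C_0\ge1$ such that the following holds with probability at least $1-\delta/(4T)$. All target gains of the phase are at least $g^\star/2$. If $H$ is adequate, the total cost of the first $t$ moves is at most $C_0H\Lambda$ for every $t\le2T$.
\end{lemma}

\begin{proof}
Assume the events of Lemmas~\ref{lem:good} and~\ref{lem:holdout}. The first claim is in Lemma~\ref{lem:optimism}. Let $H$ be adequate, and consider a move $x_t=(z_t,\pi_k(z_t))$ of episode $k$, with $c=g_k-\rho$. All functions of pairs below are evaluated at $x_t$.

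By Lemmas~\ref{lem:top} and~\ref{lem:plan}, $c\le\cL_{\ho}u_k$. Put $\alpha_t=2BY_t/(\lambda n_t^+)$ for $t\in\mathcal T$, and $\alpha_t=0$ otherwise. Apply Lemma~\ref{lem:var} to $\sP$ and $f=u_k$. Then
\[
\Delta=c-\cL_\sP u_k\le(1-\zeta)(\sP-\ho)u_k\le\lambda W+\alpha_t .
\]
Indeed, the middle term vanishes at inactive pairs and at known rows. Elsewhere we use the definition of $Y_t$ and $\lfloor n_i/B\rfloor\ge n_i/(2B)$. By \eqref{eq:var1}, $(1-22\eps)W\le\cL_\sP\psi+22b\alpha_t$, so $3W\le4\cL_\sP\psi+88b\alpha_t$. With $\bar u_k=u_k+4\lambda\psi$ we obtain
\[
c+2\lambda W\le\cL_\sP u_k+3\lambda W+\alpha_t\le\cL_\sP\bar u_k+2\alpha_t .
\]
Lemma~\ref{lem:var} also gives $\|\bar u_k\|\le3b$ and $\VV_\sP\bar u_k\le(1+64\eps)^2W\le2W$. Hence
\[
c(x_t)\le\big[\bar u_k(z_t)-\bar u_k(z_{t+1})\big]+\big[\bar u_k(z_{t+1})-\sP_{x_t}\bar u_k-\lambda\VV_\sP\bar u_k(x_t)\big]+3b\zeta_{x_t}+2\alpha_t .
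\]

The first bracket sums to at most $6b$ per episode. Because of the clipping, $\|\bar u_k\|\le3b$ holds on every sample path, and $\bar u_k$ is determined at the start of episode $k$. So the exponential of $\lambda$ times the running sum of the second bracket is a supermartingale. By the maximal inequality, that sum never exceeds $\ell/\lambda$, except with probability $e^{-\ell}$. For the last two terms, the definitions of $\zeta$ and $\beta$ and Lemma~\ref{lem:holdout} give
\[
\sum_{t\le2T}(3b\zeta_{x_t}+2\alpha_t)\lesssim b\Lambda+bB\sum_{t\in\mathcal T}\frac{\ell+Y_t}{n_t^+}\lesssim b\Lambda .
\]
Every partial sum of the costs is thus $\lesssim bN\ell+b\ell+b\Lambda\lesssim H\Lambda$. The total failure probability is at most $61X^2T^62^{-\ell}\le\delta/(4T)$.
\end{proof}

\subsection{The Final Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
First fix the horizon $T$. A move costs at most $1$, so a phase with $H\ge2T$ never ends, and there are at most $2T$ phases. With probability at least $1-\delta/2$, Lemma~\ref{lem:phase} holds for all of them. Then no phase goes beyond the least adequate power of two, $\bar H$, and phase $H$ costs at most $C_0H\Lambda+1$. Since all target gains are at least $g^\star/2$, every partial sum of $g^\star/2-\rho(x_t)$ is at most $4C_0\bar H\Lambda$.

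Let $\xi_t$ be the coin tossed for $r_t$. The first $2t$ moves pay at most $\xi_1+\dots+\xi_t$. By the maximal Azuma--Hoeffding inequality, with probability at least $1-\delta/2$ every partial sum of $\xi_t-r_t$ is at most $\sqrt{T\ell}$. So $\max_{t\le T}\kR(t)\le4C_0\bar H\Lambda+\sqrt{T\ell}$.

For any $H\ge\Dcp$, the number $H+T(g_H^\star-g^\star)/\Lambda+\sqrt{T/\Lambda}$ is adequate, because $g^\star_H$ is nonincreasing in $H$. So $\bar H$ is at most twice this number, and
\[
\max_{t\le T}\kR(t)\lesssim\sqrt{\Lambda T}+\Lambda H+T(g_H^\star-g^\star).
\]
In the anytime version, the failure probabilities sum to less than $\delta$. The runs begun by time $T$ number $O(\iota)$, have total length at most $8T$, and have $\Lambda\lesssim N\iota^{6.11}$. Summing the last display over these runs proves the theorem.
\end{proof}

\begin{proof}[Proofs of Corollary~\ref{cor:local} and Theorem~\ref{thm:main}]
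For the corollary, take $H=2\Dcp+\iota^{-4}\sqrt{vT/N}$ in Theorem~\ref{thm:oracle} and use Lemma~\ref{lem:gH}. For the theorem, use $1+v\le3\Dcp$, the trivial bound $\kR(T)\le T$, and $\min\{T,\iota^8\Dcp N\}\le\iota^4\sqrt{\Dcp NT}$.
\end{proof}

\section{Proof of the Regret Lower Bound}

\paragraph{Construction.} A product state consists of an environment position in $\ZZ_{O'}$, a machine position in $\ZZ_{Q'}$, and a bit. Four \emph{moving} actions $(\alpha,\alpha')\in\{0,1\}^2$ send the positions $(y,y')$ to $(2y+\alpha,2y'+\alpha')$. Two labels pass $\alpha'$ to the machine. The other $A-4$ actions are \emph{staying} actions and keep both positions. At every step the bit flips with probability $\gamma=2/D\le1/3$. The reward is $1$ if the bit is $1$ and a staying action is played, and $0$ otherwise. We realize this in two ways.
\begin{itemize}
\item \emph{The bit is part of the observation.} Take $O'=\lfloor O/2\rfloor$ and $Q'=Q$. Staying actions emit one of two further labels, which reveals the bit. A \emph{candidate} is a pair $(o,a)$ with bit $0$ and a staying action. There are $O'(A-4)\ge\max\{4,OA/15\}$ candidates.
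\item \emph{The bit is part of the machine state.} Take $O'=O$ and $Q'=\lfloor Q/2\rfloor$. Map the $O(A-4)$ staying pairs onto $E'=\min\{E-2,O(A-4)\}\ge E/5$ further labels. A \emph{candidate} is a pair $(q,\sigma)$ with bit $0$ and one of these labels. There are $Q'E'\ge QE/15$ candidates.
\end{itemize}
Let $M_0$ be the version with more candidates. Their number is $n\ge\max\{4,(OA+QE)/30\}$. For $1\le j\le n$, obtain $M_j$ from $M_0$ by raising the flip probability at candidate $j$ to $\gamma(1+\Delta)$, where
\[
\Delta=\tfrac1{10}\min\big\{1,\sqrt{n/(\gamma T)}\big\}.
\]

Any pair of positions can be reached in exactly $\lceil\log_2\max\{O,Q\}\rceil\le D/2$ steps. Staying there, the bit takes any desired value within $1/\gamma=D/2$ steps on average. So $\Dcp\le D$. Repeating the staying action that triggers candidate $j$ shows that $g^\star\ge(1+\Delta)/(2+\Delta)$ in $M_j$.

\paragraph{The final lower bound.} Start with bit $0$. Let $T_j$ count the uses of candidate $j$, and let $G$ count the steps $t\le T$ with bit $1$. In $M_j$, the expected number of upward flips is $\gamma\,\EE_j[T-G+\Delta T_j]$, and that of downward flips is $\gamma\,\EE_jG$. The first is at least the second, so $\EE_jG\le(T+\Delta\EE_jT_j)/2$. The total reward is at most $G$. Hence
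\[
\EE_j[\kR(T)]\ge\frac\Delta2\Big(\frac T{2+\Delta}-\EE_jT_j\Big).
\]
Choose $j$ with $\EE_0T_j\le T/n$. The divergence between Bernoulli laws with means $\gamma$ and $\gamma(1+\Delta)\le1/2$ is at most $2\gamma\Delta^2$. By the chain rule, the divergence between the laws of the history in $M_0$ and $M_j$ is at most $2\gamma\Delta^2T/n$. Pinsker's inequality gives $\EE_jT_j\le T/4+T\Delta\sqrt{\gamma T/n}\le0.35\,T$. Therefore
\[
\EE_j[\kR(T)]\ge\frac{\Delta T}{16}\ge\frac1{160}\min\Big\{T,\sqrt{D(OA+QE)T/60}\Big\},
\]
which proves Theorem~\ref{thm:lb}.\qed

\section{Concentration Inequalities}

\begin{lemma}\label{lem:agree}
Fix a distribution $p_0$ and a function $f$ with span $M$. Let each of $p_1,p_2$ be the empirical distribution of at least $m$ draws from $p_0$, either i.i.d.\ or without replacement from a population with distribution $p_0$. The two samples may be dependent. Let $\varsigma_i$ be the standard deviation of $f$ under $p_i$, let $\beta\ge100\ell/m$, and put $e_i=\sqrt\beta\,\varsigma_i+\beta M$. With probability at least $1-8e^{-\ell}$,
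\[
|p_if-p_jf|\le e_i\le2e_j\qquad\text{for all }i,j\in\{0,1,2\}.
\]
\end{lemma}

\begin{proof}
The moment generating function of a sum drawn without replacement is at most that of the sum drawn with replacement \citep[Theorem~4]{hoeffding63}. So Bernstein's inequality holds in both cases. Put $y=f-p_0f$ and $\alpha=\sqrt{\ell/m}$. With probability at least $1-8e^{-\ell}$, for $i=1,2$,
\[
|p_iy|\le\sqrt2\alpha\varsigma_0+\tfrac23\alpha^2M,\qquad|p_iy^2-\varsigma_0^2|\le\sqrt2\alpha M\varsigma_0+\tfrac23\alpha^2M^2 .
\]
Since $(p_iy)^2\le M|p_iy|$, we get $|\varsigma_i^2-\varsigma_0^2|\le3\alpha M\varsigma_0+2\alpha^2M^2$. It follows that $|\varsigma_i-\varsigma_0|\le5\alpha M$: this is clear if $\varsigma_i+\varsigma_0\le\alpha M$, and otherwise we divide by $\varsigma_i+\varsigma_0$. Hence $|\varsigma_i-\varsigma_j|\le10\alpha M\le\sqrt\beta M$, which gives $e_i\le2e_j$. Also $|p_if-p_jf|\le3\alpha\varsigma_0+2\alpha^2M\le3\alpha\varsigma_i+17\alpha^2M\le e_i$.
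\end{proof}

The next lemma is a known coverage bound for empirical likelihood \citep{cappe13}. The short proof below combines the dual formula of \citet{honda10} with the mixture bound of \citet{cover96}.

\begin{lemma}\label{lem:kl}
Let $\bar p$ be the empirical distribution of $n$ i.i.d.\ draws from a distribution $p_0$ on a finite set, and fix $f$. With probability at least $1-(n+1)e^{-\ell}$, some distribution $p$ on that set has $\KL(\bar p\|p)\le\ell/n$ and $pf\ge p_0f$.
\end{lemma}

\begin{proof}
If $p_0f=\max f$, then $p=\bar p$ works almost surely. Otherwise let $y=(\max f-f)/(\max f-p_0f)\ge0$. Then $p_0y=1$, and we need $py\le1$. Put $G(t)=\bar p\log(1-t+ty)$ for $t\in[0,1]$, so that $\EE\,e^{nG(t)}=1$. The function $e^{nG(t)}$ is a nonnegative combination of the polynomials $\binom njt^j(1-t)^{n-j}$. Each of them is at most $1$ and has integral $1/(n+1)$. Hence $\EE\max_te^{nG(t)}\le n+1$, and $\max G\le\ell/n$ with the stated probability.

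If $\bar py\le1$, take $p=\bar p$. Otherwise a maximizer $t$ of $G$ is positive, and it satisfies $G'(t)\ge0$ and $(1-t)G'(t)=0$. The measure $\bar p/(1-t+ty)$ has mass $1-tG'(t)\le1$, and it integrates $y$ to $1+(1-t)G'(t)=1$. Put the missing mass on a point where $y=0$. The resulting distribution $p$ has $py=1$ and $\KL(\bar p\|p)\le G(t)$.
\end{proof}

\end{document}
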